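# Counting Segments by Fractions: The Exact Extrapolation Limit of Bilevel Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Positional Encoding (BiPE) indexes text by segments, on the premise that length extrapolation is extrapolation in the number of segments. We determine how far this premise holds. For every finite automaton and every irreducible Markov text source, we compute the best limiting cross-entropy of a Transformer with continuous position-wise maps. One formula covers flat positions, punctuation-based positions, and $k$ levels of learned segmentation. It holds in exact real arithmetic, at any depth and width, with no complexity assumption. For bilevel automata, the only obstruction is the group acting between segments. The computation inside a segment is free, even when segments are unbounded and that computation is non-solvable. This freedom requires fractional segment indices. We give tasks on which one fractional level has arbitrarily small loss, while robustly chosen integer indices stay at chance with any number of levels.

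## 1 Introduction

Long texts have more sentences than short texts, but their sentences are about as long. He et al. (2024) built BiPE on this observation. It gives each token a position within its segment, and it applies RoPE or ALiBi to the segment index. Their experiments show better extrapolation. They close by asking whether deeper hierarchies, or better ways of segmenting, would help further.

Their theory compares embedding sizes for finite automata, and it leaves extrapolation open. Its lower bound concerns token embeddings over a very large alphabet, its upper bound concerns a different family of automata, and its network grows with the input length.

In this paper we fix the network, let the text grow, and compute the best loss that remains. There are three findings.

- **An exact law.** The automaton, the source and the chosen punctuation determine a finite permutation group $H_0$. Each level of learned segmentation replaces this group by its commutator subgroup. The optimal loss is the entropy of the label on the orbits of the group that is left (Theorems 3.1 and 3.2).
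- **The inside of a segment is free.** The law involves only the action of the automaton on its smallest images. Non-solvable groups elsewhere in the automaton cost nothing, even though one misread segment can corrupt every later state.
- **Integer indices do not suffice.** The optimal model repairs misread segments afterwards, by advancing its segment index in small fractions. We give a family of bilevel tasks and determine exactly when integer indices can do as well (Theorem 3.3).

## 2 Related Work

### 2.1 Positional Encodings That Depend on the Text

RoPE (Su et al., 2021) and ALiBi (Press et al., 2022) use token distance. BiPE uses segment distance, and hierarchical RoPE adds further coordinates (see Xiang, 2026). Forgetting attention (Lin et al., 2025) and Selective RoPE (Movahedi et al., 2025) compute decays or rotation increments from hidden states. Our model covers these schemes. It does not cover the query-dependent counts of CoPE (Golovneva et al., 2024) or the non-commuting matrices of PaTH (Yang et al., 2025).

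### 2.2 Automata and Length Extrapolation

Hahn (2020) showed that fixed soft-attention Transformers with flat positions approach chance cross-entropy on parity. Liu et al. (2023) simulate solvable automata at constant depth, with parameters that grow with the length. Huang et al. (2025) connect length generalization to the language C-RASP, and Yang et al. (2026) characterize its regular languages. These works do not treat positions that depend on the text.

The closest results concern state-space models. Shakerinava et al. (2026) prove that $k$ diagonal layers track a group at finite precision exactly when it has a subnormal series with $k$ abelian factors. The paper *Orbit* (arXiv:2612.47027) gives a solvability obstruction for continuous triangular stacks in exact arithmetic. Zhang and Li (2026) observe that trained Transformers often track only cosets. The idea of one abelian factor per level is therefore not new. We add the exact loss for attention over an unbounded history, the exact value of fixed punctuation, and the treatment of automata that are not groups. Our last two findings have no counterpart in group tracking.

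Several classical ideas enter the proofs: stationary limits, compact group extensions (Zimmer, 1976), the commutator trick (Barrington, 1989), and cascade decomposition (Krohn and Rhodes, 1965). Our repair scheme is inspired by theorems that replace a measurable cocycle by a continuous one (Kočergin, 1976; Rudolph, 1986). We need a causal version that starts from a known state, and we prove it directly.

## 3 Method

### 3.1 Segmented Text and Tracking Tasks

The tokens $a_1,a_2,\dots$ follow an irreducible Markov chain $P$ on a finite alphabet $\Sigma$, started from a fixed letter $a_0$. Independent tokens with a separator $\#$ give segments of geometric length. Independent segments of bounded length are also covered, by using the current segment prefix as the letter.

A task is a deterministic automaton with states $Q$, initial state $q_0$ and a label map $y:Q\to Y$. Nondeterministic automata are covered by the subset construction. After reading $a_1\cdots a_t$, the model outputs a distribution $\hat P_t$ for the label of $q_t=q_0\cdot a_1\cdots a_t$. Its loss is
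$$\mathcal L_n=\frac1n\sum_{t=1}^n\mathbb E\big[-\log \hat P_t(y(q_t))\big],$$
and its perplexity is $e^{\mathcal L_n}$.

### 3.2 Multilevel Positional Encoding

**Fixed counters.** For a word $w$, let $\nu(w)$ list its length and the numbers of its letters in some chosen subsets of $\Sigma$. Flat encodings use length alone. BiPE-RoPE also counts separators.

**The model.** Position $0$ holds a start token. The stream at position $t$ begins as
$$z_t=\big(\text{token},\ p_t,\ \theta\,\nu(a_1\cdots a_t)\bmod 1\big),$$
where $p_t$ is any bounded position table and $\theta$ is any real matrix. A finite sequence of the following operations then appends coordinates.

1. **Position-wise map.** Append $f(z_t)$, with $f$ continuous.
2. **Attention.** For $j\le t$, form features $e_{tj}=E_{t-j}(z_j,\dots,z_t)\in[0,1]^d$, with each $E_l$ continuous. Every coordinate of $e_{tj}$ must be nonincreasing in $t$. The first coordinate is a weight $w_{tj}$, and we require $W_t=\sum_{j\le t}w_{tj}\ge1$. For continuous $s$ and $v$, append
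$$\frac{\sum_j w_{tj}\exp(s(z_t,e_{tj}))\,v(e_{tj})}{\sum_j w_{tj}\exp(s(z_t,e_{tj}))}.$$
3. **Level.** Append the phases $\varphi_t=\sum_{i=1}^t b(z_i)\bmod1$, with $b$ continuous and vector-valued. These are the RoPE angles of any number of learned, possibly fractional, segment indices.
4. **Sampling.** Append $\mathbf 1[U_t<\pi(z_t)]$, with $\pi$ continuous and $U_t$ fresh uniform noise on $[0,1]$.

The prediction is a softmax of continuous logits. A *$k$-level model* uses operation 3 at most $k$ times. All streams lie in a compact set, and continuity always refers to that set.

**Instantiation.** The rescaled stream $z_j$ is constant in $t$, so it is a valid feature. This gives ordinary keys, values and rotary scores.

If $D_{tj}$ is a token or segment distance, then $e^{-rD_{tj}}$ and $1/(1+D_{tj})$ are valid features. This gives ALiBi and finite T5 biases. Windows, segment masks, attention sinks and products of forget gates are valid weights. A head confined to the current segment computes the reciprocal of the intra-segment position, and hence any clipped intra-segment table.

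Conversely, a rotary head can read a phase. Let it see only the start token and the current token, as with the sinks of Xiao et al. (2023), and give only the start token a nonzero key. Two such heads recover $\cos2\pi\varphi_t$ and $\sin2\pi\varphi_t$.

**Hard models.** A *boundary coordinate* is a stream coordinate that equals $0$ or $1$ on every input. It represents a segmentation decided with a margin. For a vector $\beta$ of such coordinates, put $D_{tj}=\sum_{j<i\le t}\beta(z_i)$.

A head is *hard* if $e_{tj}=E(z_j,D_{tj})$, where $E$ extends continuously to infinite distances and the weight depends on $z_j$ only through $\beta(z_j)$. A model is *hard* if it does not sample, its heads are hard, and every level has $b=\Theta\beta$ for a real matrix $\Theta$. Thus hard models use integer segment indices, as BiPE does.

### 3.3 Theoretical Analysis

**Contexts.** A word is *admissible* if all its consecutive transitions have positive probability. An admissible nonempty word $w$ is *resetting* if $|Q\cdot w|$ is as small as possible among such words. A *context* is a pair $C=(a,R)$, where $a$ is the last letter of a resetting word $w$ and $R=Q\cdot w$. An allowed next letter $a'$ sends $C$ to $(a',R\cdot a')$.

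Fix a context $C_*=(a_0,R_*)$, which exists by irreducibility, and put $C_t=C_*\cdot a_1\cdots a_t$.

**The hidden group.** A *loop* is a word $u$ that leads from $C_*$ back to $C_*$. It induces a permutation $[u]$ of $R_*$. These permutations form a group $G$. Define
$$H_0=\{[u][u']^{-1}: u,u'\text{ loops},\ \nu(u)=\nu(u')\},\qquad H_{k+1}=[H_k,H_k].$$
These are normal subgroups of $G$, and $H_0\supseteq[G,G]$ (Lemma A.1).

A word leading from $C_*$ to $C=(a,R)$ carries the $H_k$-orbits to a partition of $R$ into *$k$-classes*. Let $h_k(C,q)$ be the entropy of the label of a uniform state in the class of $q$, and let it be $0$ if $q\notin R$. Set
$$\Phi_k=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,h_k(C_t,q_t).$$
This is a long-run average over a finite Markov chain. If $G$ is transitive and $y$ is injective, then $e^{\Phi_k}$ is the size of an $H_k$-orbit.

**Theorem 3.1 (Lower bound).** *Every $k$-level model with counters $\nu$ satisfies $\liminf_n\mathcal L_n\ge\Phi_k$. This remains true if $\theta$ and the table $p$ are chosen anew for each $n$, with $p$ in a fixed compact set.*

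The table can carry a constant vector of network weights. So the bound also holds when one architecture is retrained at every length with bounded weights.

**Theorem 3.2 (Matching upper bound).** *For every $\varepsilon>0$, some $k$-level model with counters $\nu$ satisfies $\limsup_n\mathcal L_n\le\Phi_k+\varepsilon$. Its heads are hard, and it does not sample if $k\le1$. If all sufficiently long admissible words are resetting, the whole model can be hard, with finite ReLU networks as its position-wise maps.*

**Bilevel automata.** In the bilevel automata of He et al., the states split into blocks, and $\#$ sends each state to the start state of some block. Take a deterministic one, with independent tokens of full support and $a_0=\#$. Suppose each segment permutes the start states. Then we can take $R_*$ to be the set of start states, and $G$ is generated by the segment permutations. When $G$ is transitive, the full state can be tracked with arbitrarily small loss if and only if $G$ is solvable. No condition is placed on the automata inside the blocks.

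The next theorem shows that this conclusion fails for integer indices. A regular language is *solvable* if all subgroups of its syntactic monoid are solvable.

**Theorem 3.3 (Integer versus fractional indices).** *Let the tokens be independent and uniform. Let $\Lambda$ be a regular language over $\Sigma\setminus\{\#\}$, and let the label be the parity of the number of completed segments that belong to $\Lambda$.*

1. *For every $\Lambda$ and $\varepsilon>0$, a deterministic one-level model with hard heads has $\limsup_n\mathcal L_n\le\varepsilon$.*
2. *If $\Lambda$ is solvable, a hard ReLU model is correct on all inputs with a fixed margin.*
3. *If $\Lambda$ is not solvable, every hard model, with any counters and any number of levels, has $\liminf_n\mathcal L_n\ge\log2$.*

**Discussion.** Some continuity assumption is necessary. One ALiBi head can encode the entire prefix in a real number, and a discontinuous map could decode any label from it. Our assumptions allow layer normalization with a positive stabilizer. They exclude attention temperatures that grow without bound.

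In the general case of Theorem 3.2, and in Theorem 3.3(1), the position-wise maps are continuous but need not be finite ReLU networks.

## 4 Consequences

We apply the theorems to four design questions. Tokens are independent and uniform throughout.

**Q1: Does BiPE beat flat encodings on the same task?** Suppose $m$ speakers take turns, one segment each, and the label is the current speaker. The loops $a\#$ and $\#\#$ have equal length, so flat counters give $H_0=\mathbb Z_m$. The best limiting perplexity is then $m$, for every position table. Counting separators gives $H_0=1$ and optimal perplexity $1$.

BiPE-ALiBi and fixed-length segmentation both stay at $m$, since they are zero-level models with flat counters. This agrees in direction with two observations of He et al.: RoPE gained more from BiPE than ALiBi did, and fixed-length segments did worse than natural ones.

**Q2: Can more punctuation replace learned boundaries?** Let the turn pass only when a segment ends in $a$. The loops $ab\#$ and $ba\#$ have the same letter counts, so $H_0=\mathbb Z_m$ for every $\nu$. Any hierarchy of punctuation counters therefore has perplexity at least $m$ in the limit. One learned hard level has optimal perplexity $1$.

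**Q3: Does every further level help?** Let the letters be the elements of the $h$-fold wreath product of $\mathbb Z_m$, acting on the $m^h$ leaves of a tree. The label is the current leaf. With flat counters, $H_0=G$.

The commutator subgroup fixes the children of the root. It contains all elements $(g,g^{-1},1,\dots,1)$, so it induces the full $(h-1)$-fold wreath product below each child. By induction, the optimal perplexity with $k\le h$ levels is exactly $m^{h-k}$. In contrast, for $A_5$ acting on five points, it is $5$ for every $k$.

**Q4: Should learned boundaries be discrete?** Let each segment spell a word over $A_5$, and count modulo $2$ the segments whose product is the identity. By Theorem 3.3, the optimal perplexity is $2$ for hard models with any number of levels. It is $1$ with one fractional level.

## 5 Conclusion and Future Directions

We computed the extrapolation limit of segment-based positions on all finite-state tracking tasks. Punctuation removes a specific abelian quotient, and each learned level removes one more. Fractional indices remove the cost of the computation inside segments.

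The results concern representation, with labels that are not fed back as input. They give no training guarantee and no rate in $n$. Two further questions remain open. Can finite ReLU networks attain $\Phi_k$ for every automaton? What is the exact loss of hard models on every automaton?

## A Proofs

### A.1 Technical Lemmas

Permutations act on the right. If a resetting word $w$ can follow a context $(a,R)$, then $R\cdot w=Q\cdot w$ by minimality. So $w$ determines the next context, and all contexts are mutually reachable. By irreducibility, a window of $N$ tokens is resetting with probability tending to $1$ as $N\to\infty$, uniformly in its location.

For each context $C=(a,R)$, fix a word $v_C$ from $C_*$ to $C$ and a word $v'_C$ back. Both are empty for $C_*$. Let $\gamma_C:R_*\to R$ be the bijection induced by $v_C$. Define
$$c(C,u)=\gamma_C\,u\,\gamma_{Cu}^{-1},\qquad c_t=c(C_{t-1},a_t),\qquad g_t=c_1\cdots c_t.$$
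Once a resetting word has occurred, $q_t$ lies in the set of $C_t$. From then on, $x_t=q_t\gamma_{C_t}^{-1}$ satisfies $x_t=x_{t-1}c_t$.

**Lemma A.1 (Coordinates).** *Each $c(C,u)$ lies in $G$. The set $H_0$ is a normal subgroup containing $[G,G]$. For some $m$, the coset $g_tH_0$ is determined by $C_t$ and $\nu(a_1\cdots a_t)\bmod m$.*

*Proof.* We have $c(C,u)=[v_Cuv'_{Cu}][v_{Cu}v'_{Cu}]^{-1}\in G$.

The pairs $([u],[u'])$ with $\nu(u)=\nu(u')$ form a submonoid of the finite group $G\times G$, hence a subgroup. It contains the diagonal. So $H_0$ is the set of $g$ for which $(g,1)$ lies in this subgroup, and $H_0$ is normal. It contains all commutators because $\nu(uv)=\nu(vu)$.

Let $A$ be the lattice generated by the vectors $\nu(u)$ of loops. The map $\nu(u)\mapsto[u]H_0$ is well defined and additive, so it extends to a homomorphism $\psi:A\to G/H_0$. By the Smith normal form, there is $m$ such that every vector of $A$ with all entries divisible by $m$ lies in $|G|A\subseteq\ker\psi$. Finally,
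$$g_t\,c(C_t,v'_{C_t})H_0=\psi\big(\nu(a_1\cdots a_t)+\nu(v'_{C_t})\big).\qquad∎$$

In particular, each $H_k$ is normal, and the $k$-classes do not depend on the choice of $v_C$.

**The stationary limit.** Fix a model. Its *record* at time $t$ consists of $C_t$, $q_t$, $\theta\bmod1$, the noises, the final stream, and three quantities for each head:
$$\omega_t=\frac1{W_t}\in[0,1],\qquad \mu_t=\omega_t\sum_jw_{tj}\delta_{e_{tj}},\qquad V_t=W_{t-1}+1-W_t\in[0,\infty].$$
With the weak topology on $\mu_t$, the records lie in a compact metric space.

Centre a run of length $n$ at a uniform time, and pad it arbitrarily to a two-sided sequence. Take a subsequence along which $\mathcal L_n$ tends to its lower limit and these laws converge weakly. The limit law is invariant under the shift $T$. Every closed relation that holds among consecutive records of actual runs holds almost surely in the limit.

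Let $\mathcal P$ be the σ-algebra generated by all $p_t$ and all shift-invariant events. Let $\mathcal B$ be generated by $\mathcal P$ and all tokens and noises. Note that $\theta\bmod 1$ is $\mathcal P$-measurable.

**Lemma A.2 (The limit text).** *Given $\mathcal P$ and the records up to time $0$, the future tokens follow $P$ from the token at time $0$, and the future noises are fresh. Moreover, $C_0$ is a function of the past tokens, and $x_0$ is defined almost surely.*

*Proof.* Before the limit, the one-step Markov identity holds, up to $O(1/n)$, against any continuous function of finitely many past records and table entries. This is because the table is deterministic. The identity passes to the limit.

An invariant event can be approximated by cylinder events, and these can be shifted into the past. So invariant events are already measurable with respect to the past. Stationarity extends the one-step identity to the whole future.

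The tokens therefore form a stationary irreducible chain. Their past contains a resetting word almost surely, which gives the last two claims. ∎

We will use a standard fact: under a stationary law, a real random variable with $X\circ T\le X$ is invariant.

**Lemma A.3 (Attention adds no information).** *Let $\mathcal F\supseteq\mathcal B$ be a shift-invariant σ-algebra. If the input stream of an attention or sampling operation is $\mathcal F$-measurable, so is its output.*

*Proof.* Consider attention. The output is a continuous function of $(z_t,\mu_t)$, and moments determine $\mu_t$. It suffices to treat $\mu_t(f)$ for a monomial $f$. On actual runs, $w_{tj}f(e_{tj})$ lies in $[0,1]$ and is nonincreasing in $t$.

The inequality $W_t\le W_{t-1}+1$ gives the closed relation $\omega_{t-1}\le\omega_t+\omega_t\omega_{t-1}$. So $\mathbf 1[\omega_t=0]$ is nonincreasing, hence invariant. We treat its two values separately.

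*Finite total weight ($\omega_t>0$).* Put
$$A_t^l=\mu_t(f)/\omega_t-\sum_{i=0}^{l-1}w_{t,t-i}f(e_{t,t-i}).$$
On actual runs, $0\le A_t^{l+1}\le A_{t-1}^l$, because both quantities sum over the same keys. After clearing denominators these relations are closed, so they hold in the limit. Hence $A_t^\infty=\lim_lA_t^l$ is nonincreasing in $t$, and therefore invariant. It follows that
$$\mu_t(f)/\omega_t=A_t^\infty+\sum_{i\ge0}w_{t,t-i}f(e_{t,t-i})$$
is $\mathcal F$-measurable. Dividing by the case $f=1$ gives the claim.

*Infinite total weight ($\omega_t=0$).* On actual runs, $\sum_{t=1}^nV_t=n+W_0-W_n\le n$. So in the limit $\mathbb EV_0\le1$, and $V_t$ is finite almost surely. Actual runs also satisfy $W_t\mu_t(f)\le W_{t-1}\mu_{t-1}(f)+1$, which implies
$$\mu_t(f)\le\mu_{t-1}(f)+(V_t+1)\omega_t.$$
The condition that this inequality holds or $V_t=\infty$ is closed. Thus on $\{\omega_t=0\}$, the moment $\mu_t(f)$ is nonincreasing, hence invariant.

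For sampling, the limit bit equals $\mathbf 1[U_t<\pi(z_t)]$ unless $U_t=\pi(z_t)$. The open event $|U_t-\pi(z_t)|<\delta$ has probability at most $2\delta$ before the limit, and hence after it. So ties have probability zero. ∎

Say that $\mathcal F$ *hides* a normal subgroup $N$ of $G$ if the following holds for every finite-dimensional unitary representation $\rho$ of $G$. Every bounded $\mathcal F$-measurable row vector $F$ with $F\circ T=F\rho(c_1)$ is almost surely fixed by $\rho(N)$.

**Lemma A.4 (What phases reveal).**

1. *The σ-algebra generated by $\mathcal B$ and the fixed phases hides $H_0$.*
2. *Let $\mathcal F\supseteq\mathcal B$ be shift-invariant and hide $N$. If a torus-valued record coordinate $\varphi_t$ has $\mathcal F$-measurable increments, then $\mathcal F\vee\sigma(\varphi_0)$ hides $[N,N]$.*

*Proof.* Both parts start from the same reduction. Suppose that $\mathcal F\vee\sigma(\varphi_0)$ fails to hide a normal subgroup $N'$. The $N'$-fixed subspace is $G$-invariant. Projecting away from it gives a nonzero solution $F$ orthogonal to it.

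Characters of $\varphi_0$ times bounded $\mathcal F$-measurable functions span a dense subspace of $L^2(\mathcal F\vee\sigma(\varphi_0))$. So $X=\mathbb E[F\chi(\varphi_0)\mid\mathcal F]$ is nonzero for some character $\chi$. It is orthogonal to the $N'$-fixed subspace. With $X_t=X\circ T^t$, it satisfies
$$X_t=X_{t-1}M_t,\qquad M_t=\chi(\varphi_t-\varphi_{t-1})\rho(c_t).$$
It suffices to show that $X$ is $N'$-fixed, which is a contradiction.

*Part 2.* The matrix $X^*X$ satisfies $(X^*X)\circ T=\rho(c_1)^*(X^*X)\rho(c_1)$. Conjugation is a unitary representation, so $X^*X$ is $N$-fixed. Where $X\ne0$, the group $N$ therefore preserves the line through $X$. It acts on that line by scalars, so $[N,N]$ fixes $X$.

*Part 1.* Here $\mathcal F=\mathcal B$ and $\varphi_t-\varphi_{t-1}=\theta\nu(a_t)$. Approximate $X_0$ in $L^2$ by a function of $\mathcal P$ and the tokens and noises at times $-l,\dots,l$. The matrices $M_t$ are unitary, and
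$$X_0=X_{-l}M_{-l+1}\cdots M_0=X_{l+1}(M_1\cdots M_{l+1})^{-1}.$$
Insert the shifted approximation into each expression, and let the error tend to zero. The first expression shows that $X_0$ is a function of $\mathcal P$ and the past. The second shows that it is a function of $\mathcal P$, $C_0$ and the future tokens and noises. By Lemma A.2, it is a function of $\mathcal P$ and $C_0$ alone. So $X_t=f_t(C_t)$, where each $f_t(C)$ is $\mathcal P$-measurable.

Let $u$ be a loop of length $l$. On $\{C_0=C_*\}$, the word $u$ comes next with positive conditional probability given $\mathcal P$ and $C_0$. Hence, almost surely on that event,
$$f_l(C_*)=\chi(\theta\nu(u))\,X_0\,\rho([u]).$$
Two loops with equal $\nu$ have equal length. Comparing them shows that $X_0$ is $H_0$-fixed on $\{C_0=C_*\}$. Almost surely some $C_t$ equals $C_*$, and each $M_t^{\pm1}$ preserves the $H_0$-fixed subspace. So $X_0$ is $H_0$-fixed almost surely. ∎

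The next lemma repairs a running sum using better and better estimates of its terms. The $r$-th estimate changes each increment by only $O(2^{-r})$.

**Lemma A.5 (Delayed correction).** *Let $d_s,d_s^r\in\{0,\dots,m-1\}$ for $s\ge1$ and $r\ge0$. Call the intervals $(i2^r,(i+1)2^r]$, $i\ge0$, the $r$-blocks. For $r\ge1$, let $\Delta_r(s)\in\{0,\dots,m-1\}$ be the residue of $\sum_j(d_j^r-d_j^{r-1})$ over the $r$-block preceding the one that contains $s$, or $0$ if there is none. Put*
$$b_s=d_s^0+\sum_{r\ge1}2^{-r}\Delta_r(s).$$
*Fix $t$, and suppose that $d_s^r=d_s$ whenever $r\ge0$ and $\max(0,t-2^{r+2})<s\le t$. Then $\sum_{s\le t}b_s$ is an integer congruent to $\sum_{s\le t}d_s$ modulo $m$.*

*Proof.* Fix $r\ge1$ and let $t_r=2^r\max(0,\lfloor t/2^r\rfloor-1)$. By time $t$, the correction of every $r$-block ending by $t_r$ has been added in full. Any other block whose correction has begun lies in $(t_r,t]$.

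Since $t-t_r<2^{r+1}$, we have $d^r=d^{r-1}=d$ on $(t_r,t]$. So such a block has correction zero. Thus $\sum_{s\le t}2^{-r}\Delta_r(s)$ is an integer congruent to $\sum_{s\le t}(d_s^r-d_s^{r-1})$.

This sum vanishes once $2^r\ge t$. Telescoping up to such an $r$ leaves $\sum_{s\le t}d_s^r=\sum_{s\le t}d_s$. ∎

For the last lemma, suppose that the syntactic monoid of $\Lambda$ contains a nontrivial perfect group $\Gamma$. Write each $g\in\Gamma$ as a product of commutators, and concatenate all these expressions. To obtain a sequence with product $g$, reorder $a^{-1}b^{-1}ab$ as $a^{-1}ab^{-1}b$ everywhere outside the expression for $g$. This gives sequences $\pi_g\in\Gamma^L$ that have product $g$ and are rearrangements of one another. Substituting a fixed word for each element gives words $\tau_g$ with syntactic image $g$, which are also rearrangements of one another.

Write $z(w)$ for the stream at the last position of the word $w$. An *$\varepsilon$-switch at $x$* is a family $(u_g)_{g\in\Gamma}$ of separator-free words of equal length, where $u_g$ has image $g$, such that
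$$\operatorname{dist}\big(z(xu_gv),\,z(xu_{g'}v)\big)\le\varepsilon\quad\text{for all }g,g'\text{ and all nonempty }v\in\Sigma^*.$$
The distance is the maximum over coordinates.

**Lemma A.6 (Switches).** *For every hard model and every $\varepsilon>0$, there is $\ell$ such that every word $x$ has an $\varepsilon$-switch of length $\ell$.*

*Proof.* We use induction over the operations. For the initial stream, $(\tau_g)$ is a $0$-switch. Position-wise maps preserve the claim by uniform continuity.

Now consider a level or a head with boundary vector $\beta$. Take $\varepsilon$ small, with $(2L+1)\varepsilon<1$, and let $\ell$ be the length of the $\varepsilon$-switches for the preceding stream.

*Slots.* We build $S$ consecutive slots after $x^{(1)}=x$. Given $x^{(i)}$, choose a switch $(u_g)$ at $x^{(i)}$. Its *pattern* lists the values of $\beta$ along every $u_g$ after $x^{(i)}$. There are boundedly many patterns. Choose $h\in\Gamma$ so that successive slots with the same pattern run through $\Gamma$ in a fixed cyclic order.

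Option $g$ of slot $i$ is the word $u_{gh}\tau_{h^{-1}}$, which has image $g$. The identity option is the *default*, and appending it to $x^{(i)}$ gives $x^{(i+1)}$. The *profile* of the slot lists the streams along all its options after $x^{(i)}$.

Suppose that at most $L$ slots are not at their default. Resetting earlier slots from left to right shows that the streams within each slot are within $L\varepsilon$ of the corresponding profile entries. Likewise, streams after the last slot are within $L\varepsilon$ of their all-default values.

*Choosing a run.* By compactness, there is $S_0$ such that any $S_0$ profiles include $L$ that are pairwise within $\varepsilon$. Let $J$ be an integer, to be chosen after $S_0$.

For each coordinate of $\beta$, mark the slots containing its last $J$ ones in the default text. Also mark the last $|\Gamma|J$ slots of each pattern. In both cases mark all of them if there are fewer. The number of marks is bounded independently of $S$ and $x$. So for a large $S$, independent of $x$, there is a run of $S_0$ consecutive unmarked slots.

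Suppose a coordinate of $\beta$ equals $1$ somewhere in the run under some option. Then it equals $1$ at least $J$ times in the default slots after the run. If the occurrence is in a suffix $\tau_{h^{-1}}$, it does not depend on the option, and the first kind of mark gives the claim. Otherwise, $|\Gamma|J$ slots after the run have the same pattern, and their defaults use every $h$ exactly $J$ times.

*The new switch.* Pick $L$ slots in the run whose profiles are pairwise within $\varepsilon$. Let $u'_g$ consist of all $S$ slots, with the options $\pi_g$ in the chosen slots and defaults elsewhere. Its image is $g$.

Compare $xu'_gv$ with $xu'_{g'}v$. Match the chosen slots by a permutation that carries $\pi_g$ to $\pi_{g'}$, and match every other position to itself. Matched streams are within $(2L+1)\varepsilon<1$, so their boundary coordinates agree. The total boundary counts therefore agree. For a level, the new phases at the last position are identical.

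For a head, consider the query at the last position. Matched keys outside the run have equal distances and equal weights. For matched keys inside the run, each coordinate of the distance is either equal or at least $J$ in both words.

The number of keys in the run does not depend on $J$. So the total difference in weight tends to $0$ as $J\to\infty$, uniformly in $x$ and $v$. Since $W_t\ge1$, the normalized weights are close in $\ell^1$. By uniform continuity, matched scores and values are uniformly close for small $\varepsilon$ and large $J$. Hence the head outputs can be made as close as we wish. ∎

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 3.1

*Proof sketch.* In the stationary limit, only phases add information, and $k$ levels leave $H_k$ hidden.

*Proof.* Let $\mathcal F_j$ be generated by $\mathcal B$, the fixed phases, and the phases of the first $j$ levels. By Lemma A.3 and induction over the operations, everything computed before level $j+1$ is $\mathcal F_j$-measurable. This includes the increments of that level. By Lemma A.4, $\mathcal F_k$ hides $H_k$. The prediction is $\mathcal F_k$-measurable.

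Let $F$ be the conditional law of $x_0$ given $\mathcal F_k$, written as a row vector. Since $x_1=x_0c_1$, we have $F\circ T=F\rho(c_1)$ for the permutation representation on $R_*$. Hence $F$ is constant on $H_k$-orbits.

Given $\mathcal F_k$ and its $k$-class, the state at time $0$ is therefore uniform on that class. By Gibbs' inequality, the expected loss at time $0$ is at least the expectation of $h_k$, which is $\Phi_k$. The loss is a bounded continuous function of the record, so its expectation equals $\liminf_n\mathcal L_n$. ∎

#### A.2.2 Proof of Theorem 3.2

*Proof sketch.* We maintain a guess of $g_tH_j$. Voting over long windows gives very accurate estimates of the next abelian increment. Lemma A.5 combines these estimates into one continuous increment whose errors do not accumulate.

*Proof.* **Reading the history.** Let $\sigma_t\in\{1,\dots,M\}$ encode the token and any finite-valued coordinates computed so far. Put $\lambda=1/(M+2)$ and $X_t=\sum_{j\le t}\lambda^{t-j}\sigma_j$.

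An ALiBi head with weights $\lambda^{t-j}$ returns $X_t/W_t$. With the start-token indicator as its value, it returns $\lambda^t/W_t$. Since $1/W_t=1-\lambda+\lambda^{t+1}/W_t$, we recover $X_t$ continuously. The base-$(M+2)$ expansion is continuous and injective on $\{0,\dots,M\}^{\mathbb N}$.

Use the table $p_t=\sum_r3^{-r}\mathrm{bit}_r(t)$, which encodes the binary digits of $t$ in the same way. By Tietze's extension theorem, a position-wise map can now compute any uniformly convergent series of functions that each depend on finitely many recent symbols and on one residue $t\bmod2^r$.

**Guesses.** Call a sequence of events $(A_t)$ *almost local* if, for every $\delta>0$, there is $N$ such that each $A_t$ differs with probability at most $\delta$ from an event determined by the last $N$ tokens up to $t$.

For such events, $\operatorname{Cov}(\mathbf 1_{A_s},\mathbf 1_{A_t})\to0$ uniformly as $t-s\to\infty$. This follows from convergence of the chain within its cyclic classes, since the class at each time is deterministic.

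A *$j$-guess with error $\eta$* is a finite-valued coordinate $\hat g_t$ that equals $g_tH_j$ on almost local events $A_t$, where $\Pr(A_t)\ge1-\eta$ for all $t$. We construct one with $j$ levels for every $\eta>0$.

For $j=0$, take $\theta=I/m$, with $m$ from Lemma A.1. The context $C_t$ is known if $t\le N$ or the last $N$ tokens are resetting. Taking $N$ large gives the guess.

**Voting.** Suppose we have a $j$-guess with error $1/4$. Choose coset representatives $\kappa:G/H_j\to G$ with $\kappa(H_j)=1$. Define
$$d_t=\kappa(g_{t-1}H_j)\,c_t\,\kappa(g_tH_j)^{-1}H_{j+1}\in H_j/H_{j+1}.$$
This group is abelian, so we embed it in a power of some $\mathbb Z_{m'}$. The product $d_1\cdots d_t$ telescopes to $g_t\kappa(g_tH_j)^{-1}H_{j+1}$. Together with $g_tH_j$, it determines $g_tH_{j+1}$.

We estimate $d_t$ and $g_tH_j$ from a window. For $t\le2N$, compute them exactly from the tokens. For $t>2N$, suppose that $a_{t-2N+1}\cdots a_{t-N}$ is resetting. Then $c_{t-N+1},\dots,c_t$ are known. Each $s\in[t-N,t-1]$ proposes $\hat g_sc_{s+1}\cdots c_{t-1}$ for $g_{t-1}H_j$, and we take the majority. In all other cases the estimate is arbitrary.

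For $t>2N$, the estimates are correct if that word is resetting and more than half of these $A_s$ occur. These success events are almost local. By Chebyshev's inequality, their probabilities tend to $1$ uniformly in $t$ as $N\to\infty$.

**The next level.** For each $r\ge0$, choose such an estimate $d_t^r$ whose success event fails with probability at most $\eta4^{-r}/16$. Apply Lemma A.5 to each coordinate. The series for $b_t$ converges uniformly, and each term depends on finitely many recent symbols and on $t\bmod2^r$. So $b_t/m'$ is a valid increment for one level.

Let $A'_t$ be the intersection of the success events of $d_s^r$ over all $r\ge0$ and $\max(0,t-2^{r+2})<s\le t$. It fails with probability at most
$$\sum_{r\ge0}2^{r+2}\,\eta4^{-r}/16=\eta/2.$$
It is almost local, because the tail of this sum is small uniformly in $t$.

On $A'_t$, the new phase equals $\frac1{m'}\sum_{s\le t}d_s\bmod1$ exactly. Sample one bit for each of the finitely many possible values of this expression. Its probability is a continuous function of the phase, equal to $1$ at that value and $0$ at the others. These bits and the estimate of $g_tH_j$ give a $(j+1)$-guess with error $\eta$.

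At the last level no sampling is needed. Any prediction specified at finitely many phases extends continuously to the torus.

**Prediction.** Choose $N$ so that $a_1\cdots a_N$ is resetting with probability at least $1-\eta$. On that event, $x_t=\xi g_t$ for all $t\ge N$, where $\xi$ is determined by the first $N$ tokens. A head with weights $\mathbf 1[j\le N]$ and one-hot values for $(j,a_j)$ retrieves those tokens.

So for $t\ge N$, with probability at least $1-3\eta$, the model knows $\xi$, $C_t$ and $g_tH_k$. These determine the $k$-class of $q_t$. The model outputs the label law of that class with weight $1-\zeta$, mixed with the uniform law with weight $\zeta$.

Each recurrent class of the chain $(C_t,x_t)$ is the product of the set of contexts with one $G$-orbit. Letters act bijectively, so its stationary law is uniform in the second coordinate given the first. Therefore
$$\limsup_n\mathcal L_n\le\Phi_k-\log(1-\zeta)+3\eta\log(|Y|/\zeta).$$
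Take $\zeta$ small, and then $\eta$ small. All heads used above are hard.

**The hard case.** Suppose every admissible word of some length $N$ is resetting. Then $C_t$, every guess and every $d_t$ are computed exactly from bounded windows, and no voting, correction or sampling is needed. Truncate the ALiBi heads to these windows. Write each increment as a linear combination of the boundary coordinates $\mathbf 1[d_t=d]$. All streams now take finitely many values, so finite ReLU networks implement all position-wise maps. ∎

#### A.2.3 Proof of Theorem 3.3

*Part 1.* The task automaton has two blocks, each a copy of an automaton for $\Lambda$. Every segment fixes or swaps the two start states. Hence $G\le\mathbb Z_2$, so $H_1=1$ and $\Phi_1=0$. Apply Theorem 3.2 with $k=1$.

*Part 2.* Let $\#$ reset the minimal automaton of $\Lambda$. This adds only constant maps, so it creates no new nontrivial subgroup. By the Krohn–Rhodes theorem, an automaton whose transition monoid has only solvable subgroups is simulated by a cascade of flip-flops and cyclic counters. In a cascade, each component's instruction depends on the current token and the previous states of earlier components. Append the parity counter to this cascade.

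A uniform head over two positions retrieves previous states from their one-hot codes. A counter uses one level, with a boundary coordinate for each possible increment. For a flip-flop, let $\beta$ mark its write instructions and the start token. The weight $\beta(z_j)\mathbf 1[D_{tj}=0]$ then selects the last write. All streams are finite-valued, so this is a hard ReLU model with a fixed margin.

*Part 3.* The derived series of a non-solvable subgroup ends in a nontrivial perfect group $\Gamma$. Take distinct $g,g'\in\Gamma$. They are distinct in the syntactic monoid, so there are words $\alpha,\alpha'$ such that exactly one of $\alpha\tau_g\alpha'$ and $\alpha\tau_{g'}\alpha'$ lies in $\Lambda$.

Append the predicted probabilities to the stream, fix $\varepsilon>0$, and choose an $\varepsilon$-switch of length $\ell$ at every word by Lemma A.6.

Cut the text into consecutive windows of length $\ell'=\ell+|\alpha|+|\alpha'|+2$. A window with preceding text $x$ is *good* if it reads $\#\alpha u_g\alpha'\#$ or $\#\alpha u_{g'}\alpha'\#$, for the switch chosen at $x\#\alpha$. Given $x$, this has probability $2|\Sigma|^{-\ell'}$. So a good window ends before time $t$ with probability tending to $1$.

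On that event, exchange $u_g$ and $u_{g'}$ in the first good window. This is an involution, so it preserves the uniform law. It flips the label at time $t$ and changes each predicted probability by at most $\varepsilon$.

The probabilities assigned to the correct labels of two paired inputs therefore sum to at most $1+\varepsilon$. Their average loss is at least $\log\frac2{1+\varepsilon}$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $\liminf_n\mathcal L_n\ge\log2$. ∎
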